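# Level sets and spectral clustering: a short proof of a corrected planted partition theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tomozei, Massoulié and Marbach state that a spectral algorithm, using $K-1$ eigenvectors and $M$ random candidate representatives, recovers $K$ planted clusters among $N$ users up to $o(N)$ errors whenever the degree scale $\omega$ tends to infinity. We show that this statement is false as printed, and we give a short, self-contained proof of a corrected one. The model is unchanged: independent entries in $[0,1]$, a fixed number of clusters of linear size, and a fixed block matrix with distinct rows. With the eigenvectors suitably chosen and scaled, the failure probability is at most $o(1)$ plus a term exponentially small in $M$. No preprocessing is needed if $\omega\gg\sqrt{\log N/\log\log N}$, and this range is optimal over the class of models. For all other $\omega\to\infty$, it suffices to zero out the rows and columns of high-degree users. The required spectral estimate comes from one integral over level sets and one union bound over sign vectors.**

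Keywords: Spectral Clustering, Planted Partition, Sparse Random Matrices, Level Sets

## I. Introduction

Suppose that $N$ users fall into $K$ hidden groups. For each pair of users we observe a random measure of disagreement, whose mean depends only on their two groups and is $O(\omega/N)$. We want to recover the groups from a few eigenvectors of the observed matrix. Theorem 1 of Tomozei, Massoulié and Marbach [1], stated there without proof, asserts that a simple algorithm does so with high probability as soon as $\omega\to\infty$.

That assertion cannot be proved literally. It needs attention in three places.

1. The algorithm samples a fixed number $M$ of candidates, and this can cause failure with probability bounded away from zero. The probability estimate must depend on $M$.
2. The $K-1$ eigenvectors and their normalization are not specified, and the leading $K-1$ do not always work.
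3. If $\omega$ grows very slowly, the leading eigenvectors can be captured by users of unusually high degree.

We prove the theorem with these three points repaired, and with no additional hypothesis on the model. In particular, the entries need not be Bernoulli, the block matrix may be singular, and $\omega$ may diverge arbitrarily slowly.

The hard part of such a theorem is to show that the noise has spectral norm $o(\omega)$. Section II does this from first principles, and this is where we simplify earlier proofs. Section III states and proves the clustering theorem. Section IV gives counterexamples for each of the three points above, and is not needed for the proof.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and "w.h.p." means with probability tending to one as $N\to\infty$.

## II. Level Sets and Spectral Norms

There are two usual ways to bound the norm of a sparse random matrix after its high degrees have been removed. Feige and Ofek [2] follow Kahn and Szemerédi. They take a net of the sphere, separate light and heavy pairs of coordinates, and treat the heavy pairs by a dyadic case analysis. The recent sharp bounds of Zhou and Zhu [3] also use the light–heavy split. Le, Levina and Vershynin [4] use Grothendieck–Pietsch factorization inside an iterative decomposition of the matrix. Both ways give the optimal order $\sqrt\omega$. The matrix Bernstein inequality is quicker to apply, but gives $o(\omega)$ only when $\omega\gg\log N$.

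We settle for the order $\omega^{3/4}$, and need none of these tools. The idea of bounding a norm through discrete test vectors and row sums is taken from Bilu and Linial [5, Lemma 3.3]; see also Lev [6]. The lemma in [5] needs a discrepancy bound at every pair of set sizes, and is proved by random rounding and dyadic summation. The variant below involves one set at a time and gives each row its own weight. It resembles Hayes's eigenvalue bound for graphs [7], and it integrates over level sets as in the usual proof of Cheeger's inequality.

A *sign vector on $S$* is a vector equal to $\pm1$ on $S$ and to $0$ elsewhere.

**Lemma 1:** Let $W$ be a real symmetric matrix, and let $r_i\ge\sum_j|W_{ij}|$. Suppose that for every set $S$ and every sign vector $u$ on $S$,
$$\sum_{i\in S} r_i\,|(Wu)_i|\le h\,|S| .$$
Then $\|W\|\le 2\sqrt h$.

*Proof:* Let $x$ be a unit vector. For $t>0$, let $S_t=\{i:|x_i|>t\}$, and let $u^t$ be the sign vector on $S_t$ with the signs of $x$. Then
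$$x=\int_0^\infty u^t\,dt,\qquad \int_0^\infty 2t\,|S_t|\,dt=\|x\|^2=1 .$$
Put $f_i(t)=|(Wu^t)_i|$ and $F_i=\int_0^{|x_i|}f_i(t)\,dt$. By the symmetry of $W$ and Cauchy–Schwarz,
$$|x^\top Wx|=2\left|\int_0^\infty\!\!\int_0^{s}(u^{s})^\top Wu^t\,dt\,ds\right|\le 2\sum_i|x_i|\,F_i\le 2\Big(\sum_iF_i^2\Big)^{1/2}.$$
Since $f_i\le r_i$,
$$F_i^2=2\int_0^{|x_i|}f_i(t)\int_0^t f_i(s)\,ds\,dt\le\int_0^{|x_i|}2t\,r_if_i(t)\,dt .$$
Summing over $i$ gives
$$\sum_iF_i^2\le\int_0^\infty 2t\sum_{i\in S_t}r_if_i(t)\,dt\le h\int_0^\infty 2t\,|S_t|\,dt=h. \qquad\blacksquare$$

Now let $A$ be a symmetric $N\times N$ matrix with zero diagonal. Assume that its entries above the diagonal are independent, lie in $[0,1]$, and have means at most $\omega/N$, where $\omega\to\infty$. Write $W=A-\mathbb EA$, and call $d_i=\sum_jA_{ij}$ the *degree* of $i$.

By convexity, $\mathbb Ee^{tA_{ij}}\le1+(e^t-1)\,\mathbb EA_{ij}$. Hence
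$$\mathbb Ee^{tW_{ij}}\le\exp\Big(\frac\omega N(e^t-1-t)\Big)\qquad(t\in\mathbb R),\tag{1}$$
$$\mathbb Ee^{td_i}\le\exp\big(\omega(e^t-1)\big)\qquad(t\ge0).\tag{2}$$

**Lemma 2:** Let $g(s)=1$ for $s\le N/\omega^2$, and $g(s)=\sqrt\omega$ otherwise. W.h.p., for every set $S$ and every sign vector $u$ on $S$,
$$\sum_{i\in S}|(Wu)_i|\le 20\,g(|S|)\,|S| .$$

*Proof:* The left side is the maximum of $y^\top Wu$ over sign vectors $y$ on $S$. Fix $S,u,y$, and put
$$s=|S|\ge1,\qquad g=g(s),\qquad L=\log(eN/s)\ge1,\qquad\theta=L/(4g).$$
Then $\theta\,y^\top Wu$ is a sum of at most $s^2/2$ independent terms $t_{ij}W_{ij}$ with $|t_{ij}|\le L/(2g)$. For such $t$, the power series gives $e^t-1-t\le e^{L/2}/g^2$. By (1), and because $\omega\sqrt{s/N}\le g^2$,
$$\log\mathbb Ee^{\theta y^\top Wu}\le\frac{s^2}2\cdot\frac\omega N\cdot\frac{\sqrt{eN/s}}{g^2}\le s .$$
Markov's inequality now gives $\mathbb P(y^\top Wu>20gs)\le e^{s-5Ls}$.

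There are $\binom Ns4^s\le e^{Ls}4^s$ triples $(S,u,y)$ with $|S|=s$, and $1+\log4\le3L$. The total failure probability is therefore at most $\sum_{s=1}^N(s/(eN))^s$. Each term tends to zero and is at most $e^{-s}$, so the sum tends to zero. $\blacksquare$

For a matrix $Y$ and a set $U$, let $Y_U$ denote $Y$ with all entries outside $U\times U$ replaced by zero.

**Proposition 1:** W.h.p., at most $N/\omega^2$ indices have degree above $3\omega$, and every nonempty set $U$ satisfies
$$\|W_U\|\le20\sqrt{\omega^{3/2}+\Delta_U},\qquad\text{where }\Delta_U=\max_{i\in U}d_i .$$

*Proof:* The function $d^2e^{-d}$ decreases for $d\ge2$. So (2) gives
$$\mathbb E\big[d_i^2\,\mathbf 1_{d_i>3\omega}\big]\le9\omega^2e^{-3\omega}\,\mathbb Ee^{d_i}\le9\omega^2e^{-\omega}.$$
By Markov's inequality, w.h.p.
$$\sum_{i:\,d_i>3\omega}d_i^2\le N/\omega^2,\tag{3}$$
which implies the first claim.

Assume (3) and the conclusion of Lemma 2. We apply Lemma 1 to the principal submatrix of $W$ on $U$, with $r_i=d_i+\omega$. Let $u$ be a sign vector on $S\subseteq U$. If $|S|\le N/\omega^2$, then
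$$\sum_{i\in S}r_i|(Wu)_i|\le20(\Delta_U+\omega)\,|S| .$$
Suppose instead that $|S|>N/\omega^2$. When $d_i\le3\omega$ we have $r_i\le4\omega$, and when $d_i>3\omega$ we have $r_i|(Wu)_i|\le r_i^2\le2d_i^2$. Thus
$$\sum_{i\in S}r_i|(Wu)_i|\le80\,\omega^{3/2}|S|+2N/\omega^2\le(80\,\omega^{3/2}+2)\,|S| .$$
In both cases we may take $h=100(\omega^{3/2}+\Delta_U)$. $\blacksquare$

## III. Spectral Clustering

Recovery of a general planted partition by spectral projection goes back to McSherry [8]. Sparse graphs are treated by Coja-Oghlan [9], Lei and Rinaldo [10], and Chin, Rao and Vu [11]. Two results are especially close to ours. Tomozei and Massoulié [12] use [2] to analyze the leading eigenvectors for Bernoulli entries and $\omega\ge C\log N$, under additional spectral assumptions. Zhou and Amini [13] use [4] to analyze regularized spectral clustering with a $k$-means step, for degrees that grow arbitrarily slowly.

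Our deduction of clustering from a norm bound follows the common outline of these works. Removal of high degrees is borrowed from [2], [9], [11]. Scaling by eigenvalues, and choosing the degree cutoff from the data, appear in [13].

The model is that of [1]. The indices $1,\dots,N$ are divided into a fixed number $K\ge2$ of clusters $C_1,\dots,C_K$, with $|C_k|\sim\alpha_kN$ for fixed $\alpha_k>0$. Let $k(i)$ be the cluster of $i$. The conflict matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, lie in $[0,1]$, and satisfy
$$\mathbb EA_{ij}=b_{k(i)k(j)}\,\frac\omega N,\qquad\omega=\omega_N\to\infty .$$
The symmetric matrix $B=(b_{k\ell})$ is fixed and has pairwise distinct rows. Misclassified indices are counted up to a relabeling of the clusters.

Let $\bar d$ be the average degree. The *trimmed matrix* is $A_U$ with $U=\{i:d_i\le\bar d^{\,3/2}\}$. We select $K-1$ eigenvectors through the index set
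$$J=\begin{cases}\{2,\dots,K\}&\text{if $B$ is invertible,}\\ \{1,\dots,K-1\}&\text{if $B$ is singular.}\end{cases}$$
The remark after the proof shows how to find $J$ from the data. Steps 2–4 below are those of [1], with a convention for ties. Step 1 fixes what [1] leaves unspecified.

**Algorithm 1** Spectral clustering of a nonnegative symmetric matrix $X$

1. Take orthonormal eigenvectors $v_1,\dots,v_N$ of $X$, with eigenvalues ordered as $|\lambda_1|\ge\dots\ge|\lambda_N|$, and with $v_1$ entrywise nonnegative (as the Perron–Frobenius theorem allows). Set $z_i=(\lambda_jv_j(i))_{j\in J}\in\mathbb R^{K-1}$.
2. Draw a list of $M$ candidate indices, independently and uniformly.
3. While the list has more than $K$ entries, find two entries whose points $z$ are closest, and delete one of them.
4. Assign each index $i$ to the remaining candidate whose point is nearest to $z_i$. Ties go to the earliest candidate in the list.

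**Theorem 1:** In the above model, fix $M\ge K$, and run Algorithm 1 on either of the following matrices:

- (a) $X=A$, provided that $\omega^2\log\omega/\log N\to\infty$, or equivalently $\omega\gg\sqrt{\log N/\log\log N}$;
- (b) the trimmed matrix, for any $\omega\to\infty$.

Then w.h.p. either the initial list misses some cluster, or only $o(N)$ indices are misclassified. In particular, the number of errors is $o(N)$ with probability at least
$$1-\sum_{k=1}^K(1-\alpha_k)^M-o(1).$$
If instead $M\to\infty$ slowly enough, this probability is $1-o(1)$. If $B$ is invertible, the same conclusions hold for the unscaled points $(v_j(i))_{j\in J}$.

*Proof:* Rescale $B$ and $\omega$ by a constant so that $\max b_{k\ell}=1$. Then $\omega\le N$, and Section II applies. Define $P_{ij}=b_{k(i)k(j)}\,\omega/N$ for all $i,j$, including $i=j$.

*Step 1: $X$ is close to $P$.* In both cases $X=A_U$ for some $U$. We claim that w.h.p. $\Delta_U=o(\omega^2)$ and $U$ omits at most $N/\omega^2$ indices.

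In case (a), $U$ contains all indices. Taking $t=\log\omega$ in (2) gives, for each fixed $\eta>0$,
$$\mathbb P(\Delta_U\ge\eta\omega^2)\le N\exp(\omega^2-\eta\,\omega^2\log\omega)\to0 .$$
In case (b), $\bar d$ has mean $\Theta(\omega)$ and variance at most $2\omega/N$. So w.h.p. the cutoff $\bar d^{\,3/2}$ is $\Theta(\omega^{3/2})$, which exceeds $3\omega$, and the claim follows from the first part of Proposition 1.

Now write
$$X-P=W_U+(\mathbb EA-P)_U+(P_U-P).$$
The second term is diagonal and has norm at most $1$. The third has at most $2N^2/\omega^2$ nonzero entries, each of modulus at most $\omega/N$, so its norm is at most $\sqrt2$. By Proposition 1, there is a deterministic sequence $\varepsilon=\varepsilon_N\to0$ such that w.h.p.
$$\|X-P\|\le\varepsilon\omega .\tag{4}$$
In case (b) we may take $\varepsilon=O(\omega^{-1/4})$. From now on, fix $A$ satisfying (4). By Weyl's inequality, $|\lambda_j|$ is within $\varepsilon\omega$ of the $j$-th largest singular value of $P$.

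*Step 2: the points lie near $K$ separated centers.* Let $V$ be the matrix with columns $v_j$, $j\in J$, and let $e_i$ be the coordinate vectors. Then $z_i=V^\top Xe_i$. Define $\mu_k=V^\top Pe_i$ for any $i\in C_k$. By (4),
$$\sum_i\|z_i-\mu_{k(i)}\|^2=\|(X-P)V\|_F^2\le K\varepsilon^2\omega^2 .\tag{5}$$
We claim that for some constant $c>0$ and all large $N$,
$$\|\mu_k-\mu_\ell\|\ge\delta:=c\,\omega/\sqrt N\qquad(k\ne\ell).\tag{6}$$
Put
$$w=\sqrt N\Big(\frac{\mathbf 1_{C_k}}{|C_k|}-\frac{\mathbf 1_{C_\ell}}{|C_\ell|}\Big),\qquad\gamma_j=v_j^\top w .$$
Then $\|w\|^2=N/|C_k|+N/|C_\ell|=O(1)$, and so
$$\sqrt N\,\|\mu_k-\mu_\ell\|=\|V^\top Pw\|=\Big(\sum_{j\in J}\lambda_j^2\gamma_j^2\Big)^{1/2}+o(\omega).$$
It suffices to bound the last sum below by a constant times $\omega^2$.

Suppose that $B$ is singular. Then $P$ has rank less than $K$, so $|\lambda_j|\le\varepsilon\omega$ for all $j\notin J$. The sum therefore equals $\|Xw\|^2-o(\omega^2)=\|Pw\|^2+o(\omega^2)$. Since the rows of $B$ are distinct,
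$$\|Pw\|^2=\omega^2\sum_m\frac{|C_m|}N(b_{mk}-b_{m\ell})^2=\Theta(\omega^2).$$

Suppose that $B$ is invertible. The range of $P$ is then the space of vectors that are constant on clusters. In the basis of normalized cluster indicators, $P$ acts on this space as $\omega DBD$, where $D=\operatorname{diag}(\sqrt{|C_m|/N})$. Hence $|\lambda_j|=\Theta(\omega)$ for $j\le K$, and $|\lambda_j|\le\varepsilon\omega$ for $j>K$. Moreover, $w=Py$ for some $y$ with $\|y\|=O(1/\omega)$. Writing $w=Xy+(P-X)y$ gives
$$\Big(\sum_{j>K}\gamma_j^2\Big)^{1/2}\le2\varepsilon\omega\|y\|=o(1).$$
Because $v_1\ge0$, the positive and negative parts of $w$ contribute to $\gamma_1$ with opposite signs. Thus
$$\gamma_1^2\le\max\big(N/|C_k|,\,N/|C_\ell|\big)\le\|w\|^2-1 .$$
It follows that $\sum_{j=2}^K\gamma_j^2\ge1-o(1)$, which completes the proof of (6).

*Step 3: one candidate survives in each cluster.* Call $i$ *good* if $\|z_i-\mu_{k(i)}\|\le\delta/5$. By (5), all but $O(\varepsilon^2N)$ indices are good. So all candidates are good with probability $1-O(M\varepsilon^2)$. By (6), the points of two good indices are at distance at most $2\delta/5$ if the indices share a cluster, and at least $3\delta/5$ otherwise.

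Suppose that the candidates are all good and meet every cluster. While more than $K$ remain, two of them share a cluster, and hence the closest pair shares a cluster. A deletion therefore never removes the last candidate of a cluster. Exactly one candidate per cluster survives, and every good index is assigned to the survivor of its own cluster.

The initial list misses some cluster with probability at most $\sum_k(1-|C_k|/N)^M$. This proves the claims for fixed $M$, and also for any $M\to\infty$ with $M\varepsilon^2\to0$.

Finally, let $B$ be invertible. Multiplying coordinate $j$ of all points and centers by $\omega/\lambda_j$ changes (5) and (6) only by constant factors. Step 3 then applies to the points $\omega\,(v_j(i))_{j\in J}$, and the common factor $\omega$ does not affect the algorithm. $\blacksquare$

*Remark:* For the trimmed matrix, the proof shows that w.h.p. $|\lambda_K|=\Theta(\omega)$ if $B$ is invertible, and $|\lambda_K|=O(\omega^{3/4})$ if $B$ is singular. Testing whether $|\lambda_K|>\bar d^{\,7/8}$ on that matrix thus determines $J$ w.h.p., for use in either (a) or (b). No knowledge of $B$, $\omega$ or the $\alpha_k$ is required.

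## IV. Counterexamples

### A. A fixed number of candidates

Let $K=2$, with clusters of equal size. However the eigenvector is chosen and scaled, the $z_i$ are real numbers, fixed before the candidates are drawn. Sort the indices by increasing $z_i$. With probability $4^{-M}-o(1)$, all candidates lie among the first $\lfloor N/4\rfloor$ indices. All later indices are then assigned to the same survivor, so at least $N/4$ indices are misclassified.

For fixed $M$, the success probability therefore does not tend to one. This refutes the literal statement in [1], at every growth rate of $\omega$.

### B. The choice of eigenvectors

Let $K=2$, with clusters of equal size, and let $A$ be deterministic, as the model permits.

If $B=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$, then $A$ is irreducible with constant row sums. So $v_1$ is constant, and $J=\{1\}$ fails.

If $B=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$, then $(e_i-e_{i'})/\sqrt2$ is an admissible $v_2$ for any distinct $i,i'\in C_1$. With this choice all but two of the points coincide, and $J=\{2\}$ fails. Neither of the two index sets covers all models.

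### C. Slowly growing degrees

Vertices of high degree are known to produce the extreme eigenvalues of very sparse random graphs [14], [15]. We use this mechanism to show that the condition in Theorem 1(a) cannot be weakened.

**Proposition 2:** Let $\omega\to\infty$, with $\omega^2\log\omega\le C\log N$ along some sequence of values of $N$. There is a model with $K=3$ and $\alpha_k=1/3$ in which, w.h.p. along this sequence, the eigenvectors $v_1,v_2,v_3$ of $A$ vanish on $C_2\cup C_3$. On this event, Algorithm 1 applied to $A$ misclassifies at least $(1/3-o(1))N$ indices, for every $M$ and every $J\subseteq\{1,2,3\}$.

*Proof:* Take $B=\beta I$ with $\beta^2=1/(10C)$, and put $a=\beta\omega$. Let the off-diagonal entries be Bernoulli$(a/N)$ within $C_1$, and equal to $a/N$ within $C_2$ and within $C_3$. Then $A$ is block diagonal, and its last two blocks have norm at most $a$. It suffices to show that its first block $A_1$ has three eigenvalues of modulus greater than $a$.

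Let $m=\lceil2a^2\rceil$. For large $N$,
$$m\log m+a=(4\beta^2+o(1))\,\omega^2\log\omega\le\tfrac12\log N .$$
Choose two disjoint subsets of $C_1$, each of size $n\sim N/6$. The vertices of the first subset have independent numbers of neighbors in the second. Each of these numbers equals $m$ with probability at least
$$\Big(\frac{na}{mN}\Big)^m\Big(1-\frac aN\Big)^n\ge m^{-m}e^{-a}\ge N^{-1/2}.$$
So w.h.p. some three vertices have degree at least $m$. Also, w.h.p. no two vertices of $C_1$ have three common neighbors, since $N^5(a/N)^6\to0$.

The principal submatrix of $A_1^2$ on these three vertices thus has diagonal entries at least $m$ and off-diagonal entries at most $2$. Its eigenvalues are at least $m-4>a^2$. By Cauchy interlacing, $A_1^2$ has three eigenvalues greater than $a^2$.

Consequently $z_i=0$ for all $i\in C_2\cup C_3$, and these indices are all assigned to the same candidate. $\blacksquare$
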